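# On the price of placing new vertices on a grid

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grid, Weighted sum of distances, Safety distance, Rounding

## Abstract

New vertices are added to a planar point set such that every pair keeps its own safety distance and the weighted sum of Manhattan distances is minimized. Suppose that the given coordinates and safety distances are integers. How much is lost if the new vertices must lie on the square grid of mesh $1/q$? For the instances whose safety distances are all at least an integer $\lambda\ge0$, we show that the worst-case ratio is exactly
$$1+\bigl(\sqrt{q\lambda/2+1}-\sqrt{q\lambda/2}\bigr)^2$$
if $q$ is even, and unbounded if $q$ is odd. Hence, for $\lambda=0$, the half-integer grid loses a factor 2, and no finer grid has a better guarantee. The smallest $q$ that loses nothing on any instance with $m$ new vertices is doubly exponential in $m$, even if all safety distances equal 1. However, every even $q\ge 2m/\varepsilon$ guarantees the factor $1+\varepsilon$.

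## 1. Introduction

Suppose that $n$ vertices have fixed positions in the plane, and positions for $m$ further vertices are wanted. Every pair of vertices has a non-negative weight and a safety distance. The task is to respect all safety distances and to minimize the *spread*, that is, the weighted sum of all Manhattan distances. Damaschke, Ekstedt and Salman [5] call this problem MinSpread. In their application the vertices are machines in a factory, and the weights measure the traffic between them.

The problem occurs in [5] both with real coordinates and on a grid. Hardness of the real version is derived from a grid problem, and real solutions are proposed as lower bounds in a branch-and-bound search on a grid. This raises a question that, to our knowledge, has not been asked: *How far apart can the two optima be, and how fine must the grid be to bring them together?* To give the grid a fair chance, we assume that the given coordinates and safety distances are integers. We call the worst ratio of the two optima the *price* of the grid.

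Known results suggest that little should be lost. Without safety distances, some optimal solution uses only coordinates of the fixed vertices ([5, Proposition 10], see also [9]), so the integer grid is exact. For $m=1$, the candidate points in [5, Section 4] are half-integral. Finite sets of candidate points are also known for several new facilities that must avoid fixed forbidden regions [8]. Furthermore, a packing of equal squares of integer size in a grid polygon can always be moved to integer coordinates ([3], see [1, Lemma 6]). But the last fact concerns only feasibility, and the others involve no safety distances between new vertices. The approximation results for grid layouts with fixed vertices in [6] compare the grid optimum to algorithms and to an abstract metric relaxation, rather than to real placements.

Our results are as follows. Throughout, the grid has mesh $1/q$.

In Section 3 we show that no grid is exact, even if all safety distances equal 1 and $n=4$. Any denominator $N$ can be enforced by $O(\log N)$ new vertices. It follows that the smallest $q$ which is exact for all instances with $m$ new vertices is $2^{2^{\Theta(m)}}$.

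Section 4 contains the main result, the exact price of every grid. If all safety distances are at least $\lambda$, and $q$ is even, then the price is $1+(\sqrt{\mu+1}-\sqrt\mu)^2$, where $\mu=q\lambda/2$. For odd $q$ it is infinite. For instance, with positive safety distances, the half-integer grid has the price $4-2\sqrt2\approx1.172$, and the price tends to 1 as the even number $q$ grows. If some pairs may be arbitrarily close, then the price is 2 for *every* even $q$. The lower bounds need only five fixed vertices, but they use safety distances that depend on the pair, as the model in [5] permits.

In Section 5 we examine what makes the factor 2 persist. For even $q$, the price is at most $1+2m/q$, whereas it stays at $2-o(1)$ as long as $q=o(\sqrt m)$. Without safety distances between new vertices, the half-integer grid is exact. For $n\le1$, the price is at most $1+1/q$. Finally, in the Euclidean metric, which is also considered in [5], every grid has an infinite price.

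Our upper bounds rest on standard tools, namely rounding with a common random threshold [4], half-integrality for constraints with two variables [7], and apportionment [2]. The factor 2 is akin to the gap between fractional and integral directed multicuts [10], with the two diagonal directions in the role of two commodities. The main work lies in showing that planar instances can exhaust the rounding bound, although a safety distance can only push vertices apart.

## 2. Notation

An instance has $n$ *placed* and $m$ *unplaced* vertices. By a *pair* we always mean two vertices of which at least one is unplaced. We identify a vertex with its position, and $\|U-V\|$ is the Manhattan distance of $U$ and $V$. A placement is *valid* if the distance of every pair is at least its safety distance. Vertices with safety distance 0 may coincide.

**MinSpread** [5]
**Given:** the positions of the placed vertices, and a non-negative weight and safety distance for every pair.
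**Find:** a valid placement of the unplaced vertices with minimum spread.

All our instances are *integer instances*: the coordinates of the placed vertices and the safety distances are integers, and the weights are rational. We use these names, where $q\ge1$ and $\lambda\ge0$ are integers:

- $G_q$: the grid of points whose Cartesian coordinates $x,y$ are multiples of $1/q$.
- $\mathrm{OPT}$: the minimum spread of a valid placement.
- $\mathrm{OPT}_q$: the minimum spread of a valid placement on $G_q$.
- $\rho(q,\lambda)$: the smallest $c$ such that $\mathrm{OPT}_q\le c\cdot\mathrm{OPT}$ in all integer instances whose safety distances are all at least $\lambda$, or $\infty$ if no such $c$ exists.

The minimum $\mathrm{OPT}_q$ exists because the spreads on $G_q$ form a discrete set. The existence of $\mathrm{OPT}$ is part of Theorem 1.

As in [5], we also use the diagonal coordinates $s=x+y$ and $t=x-y$. The Manhattan distance of two points is the larger of their absolute differences in $s$ and in $t$.

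## 3. No grid is exact

**Theorem 1.** *(a) Every integer instance has an optimal placement on $G_q$ for some $q\le4^m$.*

*(b) For every integer $N\ge2$ there is an integer instance with $n=4$, $m\le16\log_2N+2$, and all safety distances equal to 1, in which $\mathrm{OPT}_q=\mathrm{OPT}$ holds if and only if $N$ divides $q$.*

**Proof.** (a) We may assume $n\ge1$, since we can add a placed vertex with zero weights and safety distances. For every pair, prescribe the weak order of its two $x$-coordinates and of its two $y$-coordinates. Then all distances are linear functions of the $2m$ unknown coordinates, and the valid placements with these orders form a polyhedron. It contains no line, as every unknown is bounded on one side by a coordinate of a placed vertex.

Finitely many such polyhedra cover all valid placements, and the spread is non-negative. Hence the minimum is attained at an extreme point of one of them. This point solves $2m$ independent equations with integer right-hand sides, each having at most four non-zero coefficients, which are $\pm1$. By Hadamard's inequality, the determinant has absolute value at most $2^{2m}$. Cramer's rule yields the assertion.

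(b) We first describe a reference placement. Then we choose weights that force every optimal placement to inherit certain equations from it.

The binary expansion of $N$ gives integers $1=c_1<c_2<\dots<c_\nu=N$ with $\nu-1\le2\log_2N$ and
$$c_i=c_{i-1}+c_{i^*},\qquad i^*\in\{1,i-1\},\qquad 2\le i\le\nu .$$
Define $A_i=3i$ and $C_i=3i+c_i/N$ for all $i$, and $B_i=3i+c_{i-1}/N$ for $i\ge2$. We form $2\nu-1$ lists of intervals, called *rows*. For every $i\ge2$ there are the two rows
$$[A_i,B_i],\ [A_{i-1},C_{i-1}]\qquad\text{and}\qquad [B_i,C_i],\ [A_{i^*},C_{i^*}].$$
One more row consists of the single interval $[A_\nu,C_\nu]$, of length 1. Intervals in the same row have equal length, and this length is in $(0,1]$.

Number the rows $1,\dots,2\nu-1$. For every interval $[X,X']$ in row $j$ we create two unplaced vertices, called *partners*, with the reference positions
$$(X,\ 3j)\qquad\text{and}\qquad \bigl(X',\ 3j+1-(X'-X)\bigr).$$
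This gives $m=8(\nu-1)+2$ vertices. With $L=6\nu$, the placed vertices are $P_1=(0,0)$, $P_2=(L,L)$, $P_3=(L,0)$ and $P_4=(0,L)$. Partners have distance 1, and all other pairs have distance at least 2. Thus the reference placement is valid. It lies on $G_N$.

The weights extend an idea from the proof of [5, Theorem 1], where distances to four corners are added up. We let the spread be the sum of the following terms, in which $U\ne V$ are unplaced.

1. $\|U-V\|$, for any two partners $U,V$.
2. $\|P_1-U\|+\|U-V\|+\|V-P_2\|$, for every ordered pair with $x(U)\le x(V)$ and $y(U)\le y(V)$ in the reference placement.
3. $\|P_3-U\|+\|U-V\|+\|V-P_4\|$, for every ordered pair with $x(U)\ge x(V)$ and $y(U)\le y(V)$ in the reference placement.

In any valid placement, a term of type 1 is at least 1. A term of type 2 or 3 is at least $2L$, and equality implies that $U$ and $V$ satisfy the two inequalities stated for this term. The reference placement attains all these bounds at once. Hence it is optimal, and every optimal placement attains all these bounds as well.

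Consider any optimal placement. Two vertices with a common $x$-coordinate in the reference placement occur in terms of both types 2 and 3, which enforce opposite inequalities. So they still have a common $x$-coordinate. The same holds for $y$. We can therefore speak of the new values of $A_i,B_i,C_i$ and of the new lengths of the intervals.

The two coordinate differences of partners are still non-negative, and they add up to 1. The two couples of partners in a row have the same difference in $y$, hence the two intervals in a row have the same new length. In the row with a single interval, the difference in $y$ is 0, hence the new length is 1. Thus the new lengths $z_i$ of $[A_i,C_i]$ satisfy
$$z_i=z_{i-1}+z_{i^*}\quad(2\le i\le\nu),\qquad z_\nu=1 .$$
Induction gives $z_i=c_iz_1$, and so $z_1=1/N$. Since $z_1$ is a difference of two coordinates, the placement can lie on $G_q$ only if $N$ divides $q$. Conversely, in this case $G_q$ contains the reference placement. □

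**Corollary 2.** *The smallest $q$ such that $\mathrm{OPT}_q=\mathrm{OPT}$ in all integer instances with at most $m$ unplaced vertices is $2^{2^{\Theta(m)}}$. This remains true if all safety distances must equal 1.*

**Proof.** By (a), the least common multiple of $1,\dots,4^m$ is sufficient. By (b), $q$ must be a multiple of every positive integer up to $2^{(m-2)/16}$. Now use Chebyshev's estimate $\operatorname{lcm}(1,\dots,X)=2^{\Theta(X)}$. □

## 4. The price of a fixed grid

### 4.1. Rounding in the diagonal directions

Let $q=2k$ be even. Since $x=(s+t)/2$ and $y=(s-t)/2$, a point belongs to $G_q$ whenever its $s$ and $t$ are multiples of $1/k$. We call a function $\varphi:\mathbb R\to\mathbb R$ *admissible* if it is non-decreasing, $\varphi(0)=0$, and $\varphi(z+1)=\varphi(z)+1$ for all $z$.

**Lemma 3.** *If $\varphi$ and $\psi$ are admissible, then the map $(s,t)\mapsto(\varphi(s),\psi(t))$ fixes the placed vertices of an integer instance, and it turns valid placements into valid placements.*

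**Proof.** Admissible functions fix all integers. If $z\ge z'+r$ for an integer $r$, then $\varphi(z)\ge\varphi(z')+r$, and similarly for $\psi$. Apply this to the coordinate in which a pair attains its distance. □

For a real number $z$, write $kz=j+p$ with an integer $j$ and $0\le p<1$. Let $Z(z)$ be a random variable that equals $(j+1)/k$ with probability $p$, and $j/k$ otherwise. Its mean is $z$. With an independent copy $Z'(z)$ we define
$$h(z):=\mathbb E\max\{Z(z),Z'(z)\}=\frac{j+2p-p^2}{k}=z+\frac{p(1-p)}{k}.\tag{1}$$

**Lemma 4.** *Every valid placement can be turned into a random valid placement on $G_{2k}$, such that every pair at distance $d$ gets an expected distance of at most $h(d)$.*

**Proof.** Draw $\theta,\theta'$ independently and uniformly from $[0,1)$, and apply Lemma 3 with $\varphi(z)=\lfloor kz+\theta\rfloor/k$ and $\psi(z)=\lfloor kz+\theta'\rfloor/k$.

The difference $\varphi(z)-\varphi(z')$ is a multiple of $1/k$, it deviates from $z-z'$ by less than $1/k$, and its mean is $z-z'$. So it is distributed as $Z(z-z')$. Hence a pair with absolute differences $a$ in $s$ and $b$ in $t$ gets the expected distance $\mathbb E\max\{\varphi(a),\psi(b)\}$. Since $a,b\le d$, this is at most $\mathbb E\max\{\varphi(d),\psi(d)\}=h(d)$. □

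The rounding has at most $(m+1)^2$ different outcomes, so the best one can be found in polynomial time.

**Lemma 5.** *For $\mu=k\lambda$, the supremum of $h(d)/d$ over all positive $d\ge\lambda$ equals $1+(\sqrt{\mu+1}-\sqrt\mu)^2$. It is approached by rational numbers $d>\lambda$.*

**Proof.** Write $kd=j+p$ as above, so that $j\ge\mu$. If $p=0$, then $h(d)=d$. Otherwise, (1) gives $h(d)/d=1+p(1-p)/(j+p)$, which is largest for $j=\mu$. With $z=\mu+p$ we have
$$\frac{p(1-p)}{\mu+p}=2\mu+1-z-\frac{\mu(\mu+1)}{z}\le2\mu+1-2\sqrt{\mu(\mu+1)}=(\sqrt{\mu+1}-\sqrt\mu)^2 .$$
For $\mu\ge1$, equality holds at $z=\sqrt{\mu(\mu+1)}$, which lies strictly between $\mu$ and $\mu+1$. For $\mu=0$, the bound is approached as $z\to0$. The last assertion follows by continuity. □

This rounding looks wasteful. It uses only half of the points of $G_q$, and it makes no attempt to coordinate the errors in $s$ and $t$. Nevertheless, its guarantee will turn out to be the best possible.

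### 4.2. Preparations

For the rest of Section 4, points are written in $(s,t)$-coordinates. A *box* is a set $[s_1,s_2]\times[t_1,t_2]$ with integer bounds. It may degenerate to a segment or a point. The next lemma lets four placed vertices hold every unplaced vertex in a box of its own, unless the vertex moves very far away.

**Lemma 6.** *Let $B=[s_1,s_2]\times[t_1,t_2]\subseteq[-M,M]^2$ be a box, and let $R>2M$ be an even integer. Let an unplaced vertex have the safety distances*
$$R+s_1,\quad R-s_2,\quad R+t_1,\quad R-t_2$$
*to placed vertices at $(-R,0)$, $(R,0)$, $(0,-R)$, $(0,R)$, respectively. Then all points of $B$ respect these distances. Every other point that respects them has distance at least $R-M$ from the origin.*

**Proof.** A point of $B$ has distance at least $R+s\ge R+s_1$ from $(-R,0)$, and the other three conditions are symmetric. Now consider a point outside $B$ with $|s|,|t|<R-M$. By symmetry, let $s<s_1$. Then $0<R+s<R+s_1$ and $|t|<R-M\le R+s_1$. Hence the point is too close to $(-R,0)$. □

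As $R$ is even, these four placed vertices have integer Cartesian coordinates. We also need a discrete form of Jensen's inequality.

**Lemma 7.** *Let $f$ be convex, and let $z_1,\dots,z_N$ be multiples of $1/k$ with average $d$. Then $\sum_if(z_i)\ge N\cdot\mathbb Ef(Z(d))$.*

**Proof.** Let $j=\lfloor kd\rfloor$, and let $g$ be the affine function that agrees with $f$ at $j/k$ and $(j+1)/k$. By convexity, $f\ge g$ at all multiples of $1/k$. Hence the sum is at least $Ng(d)=N\cdot\mathbb Ef(Z(d))$. □

### 4.3. The exact price

**Theorem 8.** *If $q$ is even and $\mu=q\lambda/2$, then*
$$\rho(q,\lambda)=1+\bigl(\sqrt{\mu+1}-\sqrt\mu\bigr)^2 .$$
*In particular, $\rho(q,0)=2$ for every even $q$. If $q$ is odd, then $\rho(q,\lambda)=\infty$. These values do not change if only instances with five placed vertices are considered.*

**Proof.** In all lower bounds, the placed vertices are the four from Lemma 6 and a fifth one, $O$, at the origin.

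*Odd $q$.* Take one unplaced vertex whose box is the single point $(2\lambda+1,0)$, and let $M=2\lambda+1$. Its pair with $O$ has weight 1 and safety distance $\lambda$, and the other weights are 0. The point has $x=\lambda+1/2$, so it is not in $G_q$. Thus $\mathrm{OPT}\le2\lambda+1$ and $\mathrm{OPT}_q\ge R-M$, where $R$ is arbitrarily large.

*Even $q$.* Let $q=2k$. The upper bound follows from Lemmas 4 and 5, applied to an optimal placement. For the lower bound, fix any rational number $d=D/N>\lambda$, with positive integers $D$ and $N$. By Lemma 5, it suffices to construct instances whose ratios come arbitrarily close to $h(d)/d$.

The idea is to imitate a square of side $D$ that is cut into $N$ columns, each of which is cut into $N$ tiles. A tile costs the larger of its width and its height. With real coordinates, all tiles can be squares of side $d$. On the grid, every column must combine its one width with $N$ heights of average $d$. This is at least as expensive as independent rounding.

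*Vertices.* Let $K=2D+\lambda+1$. Every unplaced vertex $X$ gets a *site* $z(X)\in\mathbb Z^2$, and we write its position as
$$(\sigma(X),\tau(X))-K\,z(X).$$
We call $\sigma,\tau$ its *local coordinates*. The following table lists the vertices, their sites, and their boxes in local coordinates.

| Vertices | Role | Site | Box |
|---|---|---|---|
| $U_{ij},V_{ij}$ for $1\le i,j\le N$ | opposite corners of a tile | $(4Ni-2N,\ 2j-1)$ | $[0,D]\times[0,D]$ |
| $W_i$ for $0\le i\le N$ | walls of the columns | $(4Ni,\ 1)$ | $[0,D]\times\{0\}$ |
| $F_{ij}$ for $1\le i\le N$, $0\le j\le N$ | floors in column $i$ | $(4Ni-2N,\ 2j)$ | $\{0\}\times[0,D]$ |

The boxes of the outermost walls and floors are further reduced to single points, by
$$\sigma(W_0)=0,\qquad\sigma(W_N)=D,\qquad\tau(F_{i0})=0,\qquad\tau(F_{iN})=D.\tag{2}$$
There are $m=3N^2+2N+1$ unplaced vertices. Choose an integer $M\ge\lambda$ such that all boxes, in their true positions, lie in $[-M,M]^2$.

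*Safety distances.* The safety distances to the four outer placed vertices are those of Lemma 6, with $R$ chosen below. They are at least $R-M\ge\lambda$.

Suppose that $X$ and $Y$ are in their boxes, and $z(Y)-z(X)=(\alpha,\beta)$ with $\alpha>|\beta|$. Then
$$s(X)-s(Y)\ge K\alpha-D>K(\alpha-1)+D\ge|t(X)-t(Y)|,$$
and therefore $\|X-Y\|=K\alpha+\sigma(X)-\sigma(Y)$. So the safety distance $K\alpha$ expresses exactly the condition $\sigma(X)\ge\sigma(Y)$. Likewise, if $\beta>|\alpha|$, then the safety distance $K\beta$ expresses $\tau(X)\ge\tau(Y)$. In this way we impose, for all $1\le i,j\le N$,
$$\begin{aligned}\sigma(W_{i-1})&\ge\sigma(U_{ij}),&\qquad\sigma(V_{ij})&\ge\sigma(W_i),\\ \tau(F_{i,j-1})&\ge\tau(U_{ij}),&\qquad\tau(V_{ij})&\ge\tau(F_{ij}).\end{aligned}\tag{3}$$
This is possible, since $\alpha=2N$ and $|\beta|\le2N-2$ in the first line, and $(\alpha,\beta)=(0,1)$ in the second line. These safety distances exceed $\lambda$.

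All remaining pairs, including those with $O$, get the safety distance $\lambda$. Boxes with different sites have distance at least $K-D>\lambda$ from each other. As no site is $(0,0)$, they also have at least this distance from $O$. The only vertices with a common site are $U_{ij}$ and $V_{ij}$. Thus, a placement inside the boxes is valid if and only if it satisfies (3) and $\|U_{ij}-V_{ij}\|\ge\lambda$ for all $i,j$.

*Weights.* Every pair $U_{ij},V_{ij}$ has weight 1. Every unplaced vertex is tied to $O$ by a small rational weight $\varepsilon>0$. All other weights are 0. Finally, we choose an even $R>2M$ with $\varepsilon(R-M)\ge N^2h(d)$.

*A real placement.* Set $\sigma(W_i)=id$ and $\tau(F_{ij})=jd$. Give $U_{ij}$ the local coordinates $((i-1)d,(j-1)d)$, and give $V_{ij}$ the local coordinates $(id,jd)$. All vertices are in their boxes, (3) holds with equality, and $\|U_{ij}-V_{ij}\|=d>\lambda$. Hence
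$$\mathrm{OPT}\le N^2d+\varepsilon mM.\tag{4}$$

*Grid placements.* We claim that every valid placement on $G_q$ has a spread of at least $N^2h(d)$. If some vertex is outside its box, this follows from Lemma 6 and the choice of $R$. So let all vertices be in their boxes.

On $G_q$, the sum $s+t=2x$ is a multiple of $1/k$. Every wall has an integer $t$, and every floor has an integer $s$. Therefore the widths and heights
$$a_i:=\sigma(W_i)-\sigma(W_{i-1}),\qquad b_{ij}:=\tau(F_{ij})-\tau(F_{i,j-1})$$
are multiples of $1/k$, possibly negative ones. By (2), the $a_i$ have average $d$, and for each fixed $i$, so do the $b_{ij}$. By (3), we have $\|U_{ij}-V_{ij}\|\ge\max\{a_i,b_{ij}\}$.

Now we apply Lemma 7 twice, first in every column to the convex function $b\mapsto\max\{a_i,b\}$, and then to the convex function $a\mapsto\mathbb E\max\{a,Z'(d)\}$. This gives
$$\sum_{i,j}\max\{a_i,b_{ij}\}\ \ge\ N\sum_i\mathbb E\max\{a_i,Z'(d)\}\ \ge\ N^2\,\mathbb E\max\{Z(d),Z'(d)\}=N^2h(d),$$
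as claimed.

Together with (4) we obtain $\mathrm{OPT}_q/\mathrm{OPT}\ge N^2h(d)/(N^2d+\varepsilon mM)$. Since $m$ and $M$ do not depend on $\varepsilon$, this bound tends to $h(d)/d$ as $\varepsilon\to0$. □

The upper bound needs the safety distance $\lambda$ only for pairs of positive weight. For $\lambda\ge1$ it is smaller than $1+1/(2q\lambda)$. If all safety distances are equal, the above construction is not available. Still, the order $1/q$ of the error is nearly correct.

**Corollary 9.** *For the integer instances with all safety distances equal to 1, and for large even $q$, the price of $G_q$ lies between $1+\Omega\bigl(1/(q(\log\log q)^3)\bigr)$ and $1+1/(2q)$.*

**Proof.** Only the lower bound remains to be shown. Let $N$ be the smallest positive integer not dividing $q$. Then $N=O(\log q)$, by Chebyshev's estimate. The instance from Theorem 1(b) has integer weights, and its optimum is an integer of size $O(m^2L)=O((\log N)^3)$. Since $\mathrm{OPT}_q$ is a multiple of $1/q$ and differs from $\mathrm{OPT}$, it is at least $\mathrm{OPT}+1/q$. □

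## 5. Special cases and the Euclidean metric

The instances with ratio close to 2 have many unplaced vertices, safety distances between them, and several placed vertices. We show that each of these features is necessary for keeping the ratio away from 1 on fine grids.

**Proposition 10.** *Let $q$ be even. Every integer instance satisfies $\mathrm{OPT}_q\le(1+2m/q)\,\mathrm{OPT}$. On the other hand, for every integer $N>q/2$ there are integer instances with $m=3N^2+2N+1$ whose ratios come arbitrarily close to, or exceed, $2-q/(2N)$.*

**Proof.** Let $q=2k$, and take an optimal placement. The fractional parts of its $s$-coordinates cut $[0,1]$ into at most $m+1$ intervals, with lengths $g_i$. We distribute $k$ steps of size $1/k$ among them, by inflating and rounding down, as in Jefferson's method of apportionment [2]. We have
$$\sum_i\lfloor(k+m)g_i\rfloor>(k+m)-(m+1)=k-1 .$$
Hence there are integers $\gamma_i$ with $0\le\gamma_i\le(k+m)g_i$ and $\sum_i\gamma_i=k$.

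Let $\varphi$ be the continuous admissible function that grows linearly by $\gamma_i/k$ on the $i$th interval. It maps all occurring $s$-coordinates to multiples of $1/k$, and its slope is at most $1+m/k$. Define $\psi$ in the same way for $t$. Lemma 3 yields a valid placement on $G_q$ in which no distance has grown by more than the factor $1+m/k$.

For the second assertion, use the construction of Theorem 8 with $\lambda=0$ and $d=1/N$. By (1), we have $h(d)/d=2-k/N$. □

The next proposition extends the case $m=1$. A safety distance to a placed vertex involves only two unknowns, which leads to half-integrality in the spirit of [7].

**Proposition 11.** *If all safety distances between unplaced vertices of an integer instance are 0, then $\mathrm{OPT}_2=\mathrm{OPT}$.*

**Proof.** Draw $\theta$ uniformly from $[0,1)$, and let $\varphi(z)=(\lfloor z+\theta\rfloor+\lceil z-\theta\rceil)/2$. This function is admissible, and it satisfies $\varphi(-z)=-\varphi(z)$ and $\mathbb E\varphi(z)=z$. Apply it to all *Cartesian* coordinates of an optimal placement. The result lies on $G_2$, and by monotonicity, every distance is preserved in expectation.

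Suppose that an unplaced and a placed vertex have the safety distance $r$, and absolute differences $a$ in $x$ and $b$ in $y$. Since the placed vertex has integer coordinates, the new absolute differences are $\varphi(a)$ and $\varphi(b)$. From $a\ge r-b$ we get $\varphi(a)\ge r-\varphi(b)$. So every outcome is valid, and some outcome has a spread of at most $\mathrm{OPT}$. □

**Proposition 12.** *Every integer instance with $n\le1$ satisfies $\mathrm{OPT}_q\le(1+1/q)\,\mathrm{OPT}$, for all $q\ge1$.*

**Proof.** Let the placed vertex, if any, be at the origin. Apply $z\mapsto\lfloor(q+1)z+\theta\rfloor/q$ to all Cartesian coordinates of an optimal placement, with $\theta$ uniform in $[0,1)$. The origin stays fixed, and every distance is multiplied by $1+1/q$ in expectation.

For a pair with safety distance $r\ge1$, the new distance times $q$ is an integer larger than $(q+1)r-2$. Hence it is at least $(q+1)r-1\ge qr$, and the new placement is valid. □

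Finally, a finite price depends on the Manhattan metric.

**Proposition 13.** *If the spread and the safety distances are measured in the Euclidean metric, then the price of $G_q$ on integer instances is infinite for all $q$ and $\lambda$, already for $m=1$ and $n=5$.*

**Proof.** We use Cartesian coordinates. Let $c=4q^2+1$, and consider the orthogonal unit vectors
$$e=\frac{(4q^2-1,\ 4q)}{c},\qquad e'=\frac{(-4q,\ 4q^2-1)}{c}.$$
The point $X=e$ is not in $G_q$, since $4q/c$ is in lowest terms and $c>q$. The point $X+re$ has integer coordinates whenever $r\equiv-1\pmod c$. The point $X+re'$ has integer coordinates whenever $r\equiv2q\pmod c$, because $X+2qe'=(-1,2q)$.

Hence, for any $R\ge\lambda$, we can put a placed vertex in each of the four directions $\pm e,\pm e'$ from $X$, at an integer distance $r\ge R$. We make this $r$ its safety distance and give it the weight 0. A fifth placed vertex at $(-\lambda,0)$ has weight 1 and safety distance $\lambda$. The position $X$ is valid and has a spread of at most $\lambda+1$.

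Let $X+w$ be another valid position. One of the four directions, say $f$, satisfies $\langle w,f\rangle\ge|w|/\sqrt2$. The condition $|w-rf|\ge r$ then gives $|w|\ge\sqrt2R$. So every valid position in $G_q$ has a spread of at least $\sqrt2R-\lambda-1$, and $R$ is arbitrarily large. □

## 6. Further research

For a fixed $\varepsilon\in(0,1)$, consider the smallest $q$ that guarantees the factor $1+\varepsilon$ on all integer instances with $m$ unplaced vertices. By Theorem 8 and Proposition 10, it lies between $\Omega(\sqrt m)$ and $O(m)$. We have not closed this gap.

The exact price remains open when all safety distances are equal, and more generally when they are sums of individual radii of the vertices. These cases model machines that merely need space. The upper bound of Theorem 8 applies to them, but its lower bound does not.

It would also be interesting to know how many placed vertices can keep the price away from 1 on arbitrarily fine grids with even $q$. One is not enough, and five are.
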